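# Optimal Coupling for Layerwise Lipschitz Constant Estimation of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chordal-LipSDP splits the semidefinite program LipSDP into one constraint per layer without changing its value. For a network of width $w$, neighboring constraints then share $w(w+1)/2$ variables. We study how far this coupling can be reduced by any sound method whose constraints depend locally on the weights. The count $w(w+1)/2$ is exactly optimal: a layerwise method with continuous certificates that saves one variable loses a factor of 2 in the worst case. With $o(w^2)$ shared variables it loses $(2-o(1))^{K-1}$ at depth $K$, and the base 2 is attained with $w$ variables. We then let each constraint read $q$ consecutive weight matrices. For fixed $q$ and any budget between order $w\log K$ and $o(w^2)$ shared bits, the optimal loss per layer is $\sec(\pi/(q+2))+o(1)$.

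## I. Introduction

An upper bound on the Lipschitz constant of a neural network certifies that small input perturbations have small effects. LipSDP [2] computes such a bound from one linear matrix inequality (LMI), whose order is the total number of neurons. Xue, Lindemann, Robey, Hassani, Pappas and Alur [1] showed that this LMI is chordally sparse. Their Chordal-LipSDP replaces it by an equivalent chain of small LMIs and is much faster on deep networks.

The decomposition has a cost. LipSDP has $w$ multipliers per layer, whereas neighboring LMIs in the chain share a symmetric $w\times w$ matrix. The experiments in [1] show overhead on shallow networks and higher resource use on large ones. One may therefore hope to share fewer variables and give up only a little accuracy.

In this paper, we show that this is impossible in the worst case. Our lower bounds allow the chain to use any sound constraints, whether or not they come from LipSDP. The contributions are as follows:

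- We prove that Chordal-LipSDP has exactly the minimum number of coupling variables for a lossless decomposition. A layerwise method with at most $(1-\varepsilon)\lfloor w/2\rfloor^2$ coupling variables loses a factor exponential in the depth.
- We give Window-LipSDP, which uses overlapping windows of $q$ weight matrices and no auxiliary matrices. Its estimate is within $2\sec^K(\pi/(q+2))$ of LipSDP.
- We prove that this rate is optimal for each fixed $q$ among all methods that share $o(w^2)$ bits, convex or not.

### A. Related Work

Chordal-LipSDP rests on the decomposition theorem of [9]. An equivalent layerwise form was derived by dynamic programming in [4]. The sequential estimators of [5], [6] also pass a full matrix from layer to layer. The cost of the additional equalities in Chordal-LipSDP is pointed out in [7]. At the other extreme, one can split the network and multiply the bounds of the pieces [2], which remains a standard baseline [8]. Splitting needs almost no coupling, but its ratio to LipSDP is unbounded. We know of no earlier lower bound on the coupling that a given accuracy requires. Lower bounds on the order of LMIs, such as [10], concern a different resource.

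Our model adapts ideas from distributed computing. Real-valued messages were counted in [11], and bits for convex optimization in [12]. Our schemes are a form of approximate proof-labeling scheme on a path [13], [15], and splicing accepted instances is the usual route to lower bounds there [14].

The proofs borrow three further ideas. Applying the Borsuk–Ulam theorem to continuous encodings follows [16]. Turning an entropy bound into a coupling is Marton's method [17]. Localizing a tridiagonal operator with sine weights is known in spectral theory [19], and the same cosine governs the numerical radius of nilpotent operators [18]. Our contribution is the hard networks, their simultaneous splicing at many layers, and the resulting sharp bounds.

## II. Background and Problem Formulation

In this section, we recall LipSDP and define the class of decompositions that we study.

### A. Lipschitz Constants of Neural Networks

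We consider networks
$$f(x_1)=W_Kx_K+b_K,\qquad x_{k+1}=\mathrm{ReLU}(W_kx_k+b_k),$$
with weights $W=(W_1,\dots,W_K)$, where $W_k\in\mathbb R^{w\times w}$ and $w\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

Like LipSDP, the methods considered here read only the weights. A sound estimate must therefore bound $L(W)$, the supremum of the Lipschitz constant of $f$ over all biases. Choosing the biases layer by layer realizes any activation pattern near $x_1=0$. Hence
$$L(W)\ge\|W_KD_KW_{K-1}\cdots D_2W_1\| \tag{1}$$
for all diagonal $0/1$ matrices $D_k$.

### B. LipSDP and Chordal-LipSDP

Let $L_{\rm SDP}(W)^2$ be the infimum of all $\gamma$ for which there are nonnegative diagonal $T_2,\dots,T_K$ with
$$\gamma\|x_1\|^2+2\sum_{k=1}^{K-1}x_{k+1}^\top T_{k+1}(x_{k+1}-W_kx_k)\ \ge\ \|W_Kx_K\|^2 \tag{2}$$
for all $x_1,\dots,x_K$. Then $L\le L_{\rm SDP}$ [2]. This is the case $\tau=0$ of [1]; the multipliers with $\tau>0$ are not sound in general [3]. Multiplying $W_1$ by $\theta>0$ multiplies $L_{\rm SDP}$ by $\theta$.

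Set $P_1=\gamma I$ and $T_{K+1}=P_{K+1}=I$. By chordal decomposition [1], [4], [9], condition (2) holds if and only if there are symmetric $P_2,\dots,P_K$ with
$$\begin{bmatrix}P_k&-W_k^\top T_{k+1}\\-T_{k+1}W_k&2T_{k+1}-P_{k+1}\end{bmatrix}\succeq0,\qquad k=1,\dots,K. \tag{3}$$
This is Chordal-LipSDP, with the output term written as its own block. Block $k$ reads only $W_k$ and shares only $P_{k+1}$ with block $k+1$.

### C. Local Schemes

Fix $1\le q<K$. For $1\le j\le K-q+1$, *window* $j$ is $V_j=(W_j,\dots,W_{j+q-1})$, and *cut* $j$ lies between windows $j$ and $j+1$. Let
$$\mathcal W=\{W:\|W_k\|\le2\text{ for all }k\},\qquad \mathcal W_1=\{W\in\mathcal W:L_{\rm SDP}(W)<1\}.$$

A *$q$-local scheme* assigns a label $u_j\in\mathcal U_j$ to each cut and imposes an arbitrary constraint on each triple $(u_{j-1},V_j,u_j)$. The two outer labels are constant, and each constraint may have any number of private variables. The scheme *accepts* $W$ if some labels, called a *certificate*, satisfy every constraint. We require it to accept all of $\mathcal W_1$. Its *loss* is
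$$\Lambda=\sup\{L(W):W\in\mathcal W\text{ is accepted}\}.$$

Suppose that a program of this local form computes an estimate $\widehat L$ with $L\le\widehat L\le\Lambda' L_{\rm SDP}$. Adding the constraint that the estimate be at most $\Lambda'$ gives a scheme with loss at most $\Lambda'$. Thus lower bounds on the loss are lower bounds on the worst-case ratio to LipSDP.

One real number can encode all the weights, so some regularity is needed to measure coupling. We use two models.

- A scheme is *continuous* if $\mathcal U_j=\mathbb R^{d_j}$ and a certificate can be chosen continuously in $W\in\mathcal W_1$. We call $d_j$ the number of *coupling variables* at cut $j$. Their precision is unlimited.
- A scheme uses *$B$ bits* if $|\mathcal U_j|\le2^B$ for every $j$ and its constraints are Borel sets.

Continuity is automatic for convex inequalities that depend continuously on $W$ and are strictly feasible on $\mathcal W_1$. A strict certificate stays valid near $W$, and a partition of unity combines these local choices.

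This applies to Chordal-LipSDP. Inequality (2) is strict for $\gamma=t^K$ and $T_k=t^{K+1-k}I$ when $t$ is large. By convexity it is strictly feasible with $\gamma=1$ whenever $L_{\rm SDP}<1$, and then so is (3). Hence (3) with $\gamma=1$ is a continuous 1-local scheme with loss 1 and $w(w+1)/2$ coupling variables per cut.

## III. Optimal Coupling for LipSDP

We first treat continuous schemes in Theorems 1 and 2. We then present Window-LipSDP in Theorem 3 and show in Theorem 4 that its rate is optimal. All proofs are in the appendix. Throughout,
$$\kappa_q=\sec\frac{\pi}{q+2}.$$

**Theorem 1.** *If a continuous $q$-local scheme has fewer than $w(w+1)/2$ coupling variables at some cut, then $\Lambda\ge1+1/q$.*

So no lossless continuous scheme saves a single variable over Chordal-LipSDP, even if its constraints read many layers. When the savings are larger and occur at every cut, the losses multiply.

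**Theorem 2.** *Let $m=\lfloor w/2\rfloor$. A continuous $q$-local scheme with at most $d$ coupling variables per cut has*
$$\Lambda\ge\tfrac12\,\kappa_{2q-1}^{K}\;2^{-(K-1)\sqrt d/(qm)}.$$
*In particular, for $q=1$,*
$$\Lambda\ge2^{(K-1)(1-\sqrt d/m)}.$$

To obtain upper bounds, we let neighboring windows share only their multipliers. *Window-LipSDP* minimizes $t$ over positive diagonal $T_k$ with $T_1=tI$ and $T_{K+1}=I$, subject to the LMIs
$$\sum_{k=j}^{j+q}x_k^\top T_kx_k\ \ge\ \kappa_q\sum_{k=j}^{j+q-1}x_{k+1}^\top T_{k+1}W_kx_k\quad\text{for all }x, \tag{4}$$
for $j=1,\dots,K-q+1$. Its estimate $L_q(W)$ is the infimum of $2\sqrt t$.

**Theorem 3.**

*(a) For all weights, $L_{\rm SDP}\le L_q\le2\kappa_q^KL_{\rm SDP}$. This gives a continuous $q$-local scheme with $qw$ coupling variables per cut and loss at most $2\kappa_q^K$.*

*(b) There is a $q$-local scheme with $O(qw\log K)$ bits and loss $O(\kappa_q^K)$.*

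*(c) There is a 1-local scheme with $O(w^2\log K)$ bits and loss $O(1)$.*

The implied constants are absolute. For $q=1$, part (a) matches the base 2 in Theorem 2. Our last result matches part (b) for every $q$.

**Theorem 4.** *There is an absolute constant $C$ such that every $q$-local scheme with $B\ge1$ bits has*
$$\Lambda\ge\kappa_q^K\,(2q)^{-C\left(1+Kq^2B/w^2\right)}.$$

Fix $q$ and let $w,K\to\infty$. If $B=o(w^2)$ is at least the budget of Theorem 3(b), the optimal loss therefore satisfies
$$\Lambda^{1/K}\longrightarrow\sec\frac{\pi}{q+2}.$$
If in addition $KB=O(w^2)$, the optimal loss is $\Theta(\kappa_q^K)$.

The constant has a simple origin. Consider a network in which one chain of $q+1$ neurons starts at every layer. LipSDP certifies a bounded Lipschitz constant even when every edge has gain $\kappa_q$. Now consider a network with one full-length chain, and with a chain of $q$ neurons starting at every layer. Its Lipschitz constant is $\kappa_q^K$. The windows of the two networks agree up to a relabeling of the neurons. In the proof we replace neurons by random subspaces, so that for fixed $q$ a certificate needs order $w^2$ bits to rule out the long chain.

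## IV. Consequences

We use the theorems to answer two questions about the design of decompositions. The numbers below are worst-case bounds, not measurements.

### A. (Q1) Can the Coupling of Chordal-LipSDP Be Reduced?

Take $w=K=50$, the largest hidden width and depth tested in [1]. Theorems 1 and 2 give the following bounds for continuous 1-local schemes.

| Coupling variables per cut | 50 | 100 | 400 | 1274 | 1275 |
|---|---|---|---|---|---|
| Loss at least | $2^{35}$ | $2^{29}$ | $2^{9}$ | $2$ | $1$ (attained) |

The bounds cover diagonal, banded and block-diagonal restrictions of the matrices $P_k$. They also cover continuous nonlinear encodings and constraints stronger than those of LipSDP.

### B. (Q2) Can Larger Windows Replace Coupling?

They can, at the following optimal rates.

| $q$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| Loss per layer $\kappa_q$ | 2 | 1.414 | 1.236 | 1.155 | 1.035 |

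Since $\ln\kappa_q\sim\pi^2/(2q^2)$, windows of length about $\sqrt K$ approximate LipSDP within a constant factor without auxiliary matrices.

### C. Discussion

Theorem 4 also applies to deterministic iterative solvers in which each processor holds one window and talks to its neighbors on a fixed schedule. The full transcript on a link serves as its label, so $B$ is the total communication on that link over all rounds.

Our results do not bound the running time of a centralized solver, and they do not cover randomized estimates that may fail. Two gaps remain in the continuous model. For $q=1$, we do not know whether the loss is exponential between about $w^2/4$ and $w^2/2$ variables. For $q\ge2$, the exponents $\ln\kappa_{2q-1}$ and $\ln\kappa_q$ in Theorems 2 and 3(a) agree only up to a constant factor.

## V. Conclusions

Among continuous local schemes, Chordal-LipSDP uses exactly as many coupling variables as zero accuracy loss requires. At any fixed window length, subquadratic coupling forces a loss exponential in the depth. When coupling is measured in bits, the optimal rate is $\sec(\pi/(q+2))$ per layer, and sharing the diagonal multipliers already attains it.

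## Appendix

### A. Statement and Proof of Lemma 1

For a sequence of matrices $A=(A_1,\dots,A_\ell)$, define
$$\omega(A)=\max\Big\{\sum_{k=1}^{\ell}\xi_{k+1}^\top A_k\xi_k:\ \sum_{k=1}^{\ell+1}\|\xi_k\|^2=1\Big\}.$$
This function is subadditive and does not increase on passing to a consecutive subsequence. It satisfies $\frac12\max_k\|A_k\|\le\omega(A)\le\max_k\|A_k\|$. For positive diagonal $T_1,\dots,T_{K+1}$, write $W[T]_k=T_{k+1}^{1/2}W_kT_k^{-1/2}$.

The adjacency matrix of a path on $p$ vertices has top eigenvalue $2\cos\frac{\pi}{p+1}$. Hence, for vectors $z_1,\dots,z_p$,
$$\sum_{i<p}z_{i+1}^\top z_i\le\cos\frac{\pi}{p+1}\sum_{i\le p}\|z_i\|^2, \tag{5}$$
with equality for the scalars $z_i=\sin\frac{i\pi}{p+1}$.

**Lemma 1.**

*(a) If $T_1=tI$, $T_{K+1}=t'I$ and $\omega(W[T])\le\rho$ with $\rho>0$, then $L_{\rm SDP}(W)\le2\rho^K\sqrt{t/t'}$.*

*(b) If $L_{\rm SDP}(W)<1$, then $\omega(W[T])<1$ for some $T$ with $T_1=T_{K+1}=I$.*

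*(c) If every window of $A=(A_1,\dots,A_K)$ has $\omega\le\rho$, then $\omega(A)\le\kappa_q\rho$.*

*Proof.* (a) Replacing $T_k$ by $\rho^{2(K+1-k)}T_k$ divides $W[T]$ by $\rho$ and multiplies $t$ by $\rho^{2K}$. We may thus assume $\rho=1$, that is,
$$\sum_{k=1}^{K+1}x_k^\top T_kx_k\ge\sum_{k=1}^Kx_{k+1}^\top T_{k+1}W_kx_k\quad\text{for all }x. \tag{6}$$
Put $x_{K+1}=W_Kx_K/2$ and multiply by $4/t'$. The result is (2) with $\gamma=4t/t'$ and multipliers $2T_k/t'$.

(b) As noted in Section II-C, (2) is strictly feasible with $\gamma=1$, and strictness forces $T_k\succ0$. Since $\|W_Kx_K\|^2\ge2x_{K+1}^\top W_Kx_K-\|x_{K+1}\|^2$, inequality (6) holds strictly for $x\ne0$.

(c) Extend $A_k$ and $\xi_k$ by zero to all integers $k$, and let $s_i=\sin\frac{(i+1)\pi}{q+2}$. For every integer $j$, the nonzero part of $(A_j,\dots,A_{j+q-1})$ lies in a window. Therefore
$$\sum_{i=0}^{q-1}s_is_{i+1}\,\xi_{j+i+1}^\top A_{j+i}\xi_{j+i}\le\rho\sum_{i=0}^qs_i^2\|\xi_{j+i}\|^2.$$
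Sum over $j$ and use $\sum_is_is_{i+1}=\kappa_q^{-1}\sum_is_i^2$, which is the equality case of (5). ∎

### B. Proof of Theorem 1

Suppose that $d_j<w(w+1)/2$. For $t\in[-1,1]$, define
$$y=\frac{q-1+(q+1)t}{2q}\in\Big[-\frac1q,1\Big],\qquad a(t)=\sqrt{1-y},\qquad b(t)=\sqrt{\frac{1+qy}{1+(q-1)y}}.$$
The functions $a$ and $b$ are continuous, with maxima $a(-1)=b(1)=\sqrt{1+1/q}$. For symmetric $Y$ with $\|Y\|=1$, set $W_j=a(Y)$ and $W_{j+q}=b(Y)$, and let all other weights be $I$.

We claim that (3) holds with $\gamma=1$ and all $T_k=I$. Diagonalizing $Y$ reduces this to the scalar case. Take
$$P_{j+1+i}=\frac{1+(i+1)y}{1+iy}\quad(0\le i\le q-1),$$
and $P_k=1$ otherwise. Then $0\le P_k\le2$ and $P_k(2-P_{k+1})=W_k^2$ for all $k$, which proves the claim.

Multiply $W_1$ by $\theta\in(0,1)$ to obtain a continuous family $W(Y)\in\mathcal W_1$. The label $u_j$ is then a continuous map from a sphere of dimension $w(w+1)/2-1\ge d_j$ to $\mathbb R^{d_j}$. By the Borsuk–Ulam theorem, $u_j(Y)=u_j(-Y)$ for some $Y$. Changing the sign of $Y$ if necessary, we may assume that 1 is an eigenvalue of $Y$.

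Form a new network by taking $W_j$ from $W(-Y)$ and all other weights from $W(Y)$. Windows $1,\dots,j$ do not contain $W_{j+q}$, so they agree with $W(-Y)$. The later windows do not contain $W_j$, so they agree with $W(Y)$. The two certificates agree at cut $j$, and hence the new network is accepted. By (1),
$$\Lambda\ge\theta\|b(Y)a(-Y)\|\ge\theta(1+1/q).$$
Let $\theta\to1$. ∎

### C. Proof of Theorem 2

We use $2m$ neurons per layer and pad with zeros if $w$ is odd. Let $\lambda=\kappa_{2q-1}$ and $n=\lfloor(K-1)/q\rfloor$. The proof has three steps and uses Lemma 2 below.

**Step 1: a family that LipSDP certifies.** For an $m\times m$ contraction $X$, put
$$F(X)=\frac1{\sqrt2}\begin{bmatrix}I\\X\end{bmatrix},\qquad \Delta(X)=I-F(X)F(X)^\top-F(-X)F(-X)^\top.$$
Then $\Delta(X)=\mathrm{diag}(0,I-XX^\top)\succeq0$. Given contractions $X=(X_1,\dots,X_n)$, set $X_0=X_{n+1}=I$ and
$$W_{iq+1}=\lambda F(-X_{i+1})F(X_i)^\top\qquad(0\le i\le n).$$
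Let all other weights be $\lambda I$.

The $n+1$ displayed matrices divide the layers $1,\dots,K+1$ into groups $0,\dots,n+1$, each with at most $q$ layers. For a layer $k$ in group $i$, define
$$\alpha_k=F(X_i)^\top x_k,\qquad\beta_k=F(-X_i)^\top x_k,\qquad\zeta_k=\Delta(X_i)^{1/2}x_k.$$
The map $x_k\mapsto(\alpha_k,\beta_k,\zeta_k)$ is an isometry, and it is the same throughout the group. So within a group,
$$x_{k+1}^\top W_kx_k=\lambda(\alpha_{k+1}^\top\alpha_k+\beta_{k+1}^\top\beta_k+\zeta_{k+1}^\top\zeta_k).$$
Between groups, the same term equals $\lambda\beta_{k+1}^\top\alpha_k$.

These inner products form disjoint paths with at most $2q$ vertices. Thus $\omega(W)\le1$ by (5), and $L_{\rm SDP}\le2$ by Lemma 1(a). Multiplying $W_1$ by $\theta/2$, with $\theta\in(0,1)$, gives a continuous family $W(X)\in\mathcal W_1$.

**Step 2: splicing.** Each window contains exactly one of the matrices $W_{iq+1}$, and the index $i$ changes at exactly $n$ cuts. Compose the labels at these cuts with the odd map of Lemma 2 for $D=nd$. The Borsuk–Ulam theorem gives a tuple $X$ such that $W(X)$ and $W(-X)$ have the same labels at all $n$ cuts, and such that $\sum_ir(X_i)^2\le nd$. Here $r(X_i)$ counts the singular values of $X_i$ below 1.

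Form $\widetilde W$ by taking $W_{iq+1}$ from $W((-1)^iX)$ for each $i$. Alternating between the two certificates shows that $\widetilde W$ is accepted.

**Step 3: growth.** Let $M_i=(I+X_i^\top X_i)/2$. Because the signs alternate, each inner product of factors $F^\top F$ in $\widetilde W_K\cdots\widetilde W_1$ equals some $M_i$:
$$\widetilde W_K\cdots\widetilde W_1=\tfrac\theta2\lambda^K\,F(-I)\,M_n\cdots M_1\,F(I)^\top.$$
The matrices $F(\pm I)$ are isometries, and $\det M_i\ge2^{-r(X_i)}$. By Cauchy–Schwarz, $\sum_ir(X_i)\le n\sqrt d$. Hence
$$\|M_n\cdots M_1\|\ge\Big(\prod_i\det M_i\Big)^{1/m}\ge2^{-n\sqrt d/m}.$$
Apply (1), use $n\le(K-1)/q$, and let $\theta\to1$. ∎

### D. Statement and Proof of Lemma 2

**Lemma 2.** *For every integer $D\ge0$, there is a continuous odd map from the sphere $S^D$ to $n$-tuples of $m\times m$ contractions whose values satisfy $\sum_ir(X_i)^2\le D$.*

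*Proof.* If $D\ge nm^2$, take the zero map. Otherwise, recall that the $m\times m$ matrices of corank $r$ form a manifold of codimension $r^2$. The tuples $Y$ with $\sum_i\operatorname{corank}(Y_i)^2>D$ therefore form an algebraic cone of codimension at least $D+1$. A generic linear subspace of dimension $D+1$ meets this cone only at zero. Identify $S^D$ with the unit sphere of such a subspace.

Every $Y\in S^D$ has a neighborhood and an $\varepsilon>0$ such that, throughout the neighborhood, the $i$th matrix has at most $\operatorname{corank}(Y_i)$ singular values below $\varepsilon$. Take a finite subcover and its smallest $\varepsilon$. Let $X_i$ be $Y_i/\varepsilon$ with all singular values above 1 replaced by 1. This operation is the Frobenius projection onto the set of contractions, so it is continuous and odd. The required inequality follows from the choice of $\varepsilon$. ∎

### E. Proof of Theorem 3

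(a) Constraint (4) says that window $j$ of $W[T]$ has $\omega\le1/\kappa_q$. Lemma 1(c) and (a) then give $L_{\rm SDP}\le2\sqrt t$.

Conversely, suppose $L_{\rm SDP}<1$. Take $T$ from Lemma 1(b) and replace $T_k$ by $\kappa_q^{2(K+1-k)}T_k$. Then (4) holds strictly with $t=\kappa_q^{2K}$. Both estimates are homogeneous in $W_1$, so $L_q\le2\kappa_q^KL_{\rm SDP}$ for all weights.

For the scheme, fix this value of $t$ and let $u_j=(T_{j+1},\dots,T_{j+q})$. Each window checks (4) and that its two labels agree on their common entries. Strict feasibility lets us choose $T$ continuously.

(b) Let $W\in\mathcal W_1$, and take $T$ from Lemma 1(b). Condition (6) is a homogeneous LMI in $T$. Substituting $x_k=T_k^{-1}z_k$ shows that it is also a homogeneous LMI in $T^{-1}$. Since $\|W_k\|\le2$, it holds for the sequence $c\,4^{-k}I$ for every $c>0$. It therefore holds for
$$T_k'=\big((T_k+4^{1-k}I)^{-1}+4^{k-K-1}I\big)^{-1}.$$
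The diagonal entries of $T'$ lie in $[(4^K+1)^{-1},4^K]$. Its end matrices are $tI$ and $t'I$, where $t\le2$ and $t'\ge1/2$ depend only on $K$.

Round the other diagonal entries to integer powers of $e^{1/K}$, and call the result $T''$. Each entry takes one of $O(K^2)$ values. Since $\|W[T']_k\|\le2$, rounding changes this matrix by at most $2(e^{1/K}-1)\le4/K$ in norm. Hence $\omega(W[T''])\le\rho:=1+4/K$.

The scheme shares the rounded multipliers as in (a) and checks $\omega\le\rho$ in each window. By Lemma 1(c) and (a), its loss is at most $4e^4\kappa_q^K$.

(c) Let $A=W[T'']$. The form $2\rho\sum_k\|\xi_k\|^2-2\sum_k\xi_{k+1}^\top A_k\xi_k$ is nonnegative. Chordal decomposition splits it into blocks
$$\begin{bmatrix}P_k&-A_k^\top\\-A_k&2\rho I-P_{k+1}\end{bmatrix}\succeq0,$$
with $P_1=2\rho I$, $P_{K+1}=0$ and $0\preceq P_k\preceq2\rho I$. Round $P_2,\dots,P_K$ to a $1/K$-net in operator norm, which has $O(K)^{w^2}$ points. The scheme shares $T''_k$ and the rounded $P_k$, and checks that each block is at least $-I/K$. Summing the blocks gives $\omega(A)\le\rho+1/K$. By Lemma 1(a), the loss is at most $4e^5$. ∎

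### F. Proof of Theorem 4

Write $\kappa=\kappa_q$. Since $x^{-2}\ln\sec x$ is increasing on $(0,\pi/2)$, we have $\ln\kappa\le7/(q+2)^2$. In particular $\kappa^q\le3$.

Every scheme accepts $(\theta I,I,\dots,I)$ for $\theta\in(0,1)$, so $\Lambda\ge1$. For any fixed $c>0$ and sufficiently large $C$, this proves the theorem when $q^4B>cw^2$. We therefore assume $q^4B\le cw^2$ for a small absolute constant $c$.

The proof has four steps. We build a network from random segments, fix the labels between segments, splice within each segment by Lemma 3, and bound the Lipschitz constant of the result.

**Step 1: a family that LipSDP certifies.** Let $w'$ be the largest power of two not exceeding $w$. We use $w'$ neurons per layer and pad with zeros. Put
$$m=\Big\lfloor\frac{w'}{q+1}\Big\rfloor,\qquad \ell_0=\Big\lfloor\frac{m^2}{18C_0B}\Big\rfloor,$$
where $C_0$ is the absolute constant in (9) below. For small $c$, we have $m\ge\max\{2,w'/(4q)\}$, $\ell_0\ge5q$ and $\ell_0=\Omega(w^2/(q^2B))$.

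Divide the $K$ weight positions into $s=\lceil(K+q)/(\ell_0+q)\rceil$ *segments* of nearly equal length, with $q$ separator positions between consecutive segments. The segment lengths $\ell_i$ satisfy
$$q+1\le\ell_i\le\ell_0,\qquad \sum_i\ell_i=K-(s-1)q,\qquad s\le1+K/\ell_0.$$
Fill each separator with $(H,I,\dots,I)$, where $H$ is an orthogonal Hadamard matrix with entries $\pm1/\sqrt{w'}$.

Write $\mathbb R^{(q+1)m}$ as the orthogonal sum of $m$-dimensional coordinate blocks $\mathcal B_0,\dots,\mathcal B_q$. Let $J$ shift $\mathcal B_i$ to $\mathcal B_{i+1}$ for $i<q$ and annihilate $\mathcal B_q$. For a segment of length $\ell$, draw independent Haar matrices $R_1,\dots,R_{\ell+1}\in SO((q+1)m)$ and set
$$N_k=R_{k+1}JR_k^\top\qquad(1\le k\le\ell). \tag{7}$$
The weights of the segment are $\kappa N_k$, padded with zeros, with the first and last weights halved.

In the coordinates $R_k^\top x_k$, the form $\sum_kx_{k+1}^\top N_kx_k$ splits into paths with at most $q+1$ vertices. Thus $\omega(\kappa N)\le1$ by (5), and the segment weights satisfy
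$$2\sum_{k=1}^{\ell}x_{k+1}^\top W_kx_k\le\tfrac12\|x_1\|^2+2\sum_{k=2}^{\ell}\|x_k\|^2+\tfrac12\|x_{\ell+1}\|^2.$$
Each separator matrix satisfies $2x_{k+1}^\top W_kx_k\le\|x_k\|^2+\|x_{k+1}\|^2$. Sum these inequalities over the network and put $x_{K+1}=W_Kx_K$. This gives (2) with $T_k=I$ and $\gamma=1/2$. Hence every such network lies in $\mathcal W_1$.

**Step 2: fixing the labels between segments.** A window meets at most one segment. Assign it to that segment, or to the preceding one if it meets none. This divides the windows into $s$ consecutive groups.

For labels $a,b$ at the two ends of group $i$, let $\mathcal Y_i(a,b)$ be the Borel set of segments for which some interior labels satisfy all constraints of the group. There are at most $2^{2B}$ such sets. Those of probability less than $2^{-2B}$ have a union of probability less than one. For each $i$, choose a segment of the form (7) outside this union.

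The resulting network has a certificate. Fix its labels between the groups. For these labels, every $\mathcal Y_i(a,b)$ has probability at least $2^{-2B}$. Moreover, replacing each segment by any member of its set $\mathcal Y_i(a,b)$ preserves acceptance.

**Step 3: splicing within a segment.** Condition the law (7) on $\mathcal Y_i(a,b)$, and assign to each segment its lexicographically first valid labels. Lemma 3 produces a new random sequence $\widetilde N$ with labels. Every window contained in the segment, taken with its two labels, has the same law as before, so it satisfies its constraint almost surely.

The other windows of the group read only fixed matrices and part of the first or last contained window. The labels thus extend almost surely to $a$ on the left and to $b$ on the right. Therefore $\widetilde N\in\mathcal Y_i(a,b)$ almost surely.

By Lemma 3 and the choice of $\ell_0$, some such outcome has $\|\widetilde N_{\ell_i}\cdots\widetilde N_1\|_F^2\ge m/2$. Choose one for every $i$. We obtain an accepted network in $\mathcal W$ whose segment products $M_i$ satisfy
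$$\|M_i\|_F^2\ge\kappa^{2\ell_i}m/32. \tag{8}$$

**Step 4: growth.** In (1), place independent uniform diagonal $0/1$ matrices $D,D'$ immediately before and after each $H$, and use the identity elsewhere. For $\Sigma\succeq0$,
$$\mathbb E[D\Sigma D]=\tfrac14\Sigma+\tfrac14\operatorname{diag}\Sigma\succeq\tfrac14\operatorname{diag}\Sigma.$$
All entries of $H$ have square $1/w'$, so applying this twice gives
$$\mathbb E[D'HD\,\Sigma\,DH^\top D']\succeq\frac{\operatorname{tr}\Sigma}{16w'}I.$$
By induction, the full product in (1) has expected squared Frobenius norm at least $(16w')^{1-s}\prod_i\|M_i\|_F^2$. Its rank is at most $w'$. Using (8) and $m\ge w'/(4q)$,
$$\Lambda^2\ge\prod_{i=1}^s\frac{\|M_i\|_F^2}{16w'}\ge\kappa^{2K-2(s-1)q}(2048q)^{-s}.$$
The theorem follows from $\kappa^q\le3$ and $s=O(1+Kq^2B/w^2)$. ∎

### G. Statement and Proof of Lemma 3

We use the following transport inequality. Let $m\ge2$, and let $\sigma$ be the uniform law on the $m$-dimensional subspaces of a $2m$-dimensional Euclidean space. Measure distance by $\|\Pi_G-\Pi_{G'}\|_F$, where $\Pi_G$ is the orthogonal projector onto $G$. There is an absolute constant $C_0$ such that every law $\eta$ satisfies
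$$\mathsf W_2(\eta,\sigma)^2\le\frac{C_0}{m}\,\mathrm{KL}(\eta\|\sigma), \tag{9}$$
where $\mathsf W_2$ is the quadratic Wasserstein distance.

Indeed, Haar measure on $SO(2m)$ satisfies a logarithmic Sobolev inequality with constant $O(1/m)$ in the Hilbert–Schmidt metric [21, Ch. 5]. The Otto–Villani theorem [20] gives (9) on the group. To pass to subspaces, pull densities back along $U\mapsto U\Pi_GU^\top$, which is 2-Lipschitz.

**Lemma 3.** *Let $\ell>q$, let $\mu$ be the law of $N$ in (7), and let $\nu$ be $\mu$ conditioned on an event of probability at least $2^{-2B}$. Put $n=\ell-q+1$ and $V_j=(N_j,\dots,N_{j+q-1})$. Let $u_0,\dots,u_n$ be Borel functions of $N$ with at most $2^B$ values each. Then there are random $\widetilde N$ and $\widetilde u$ such that each $(\widetilde u_{j-1},\widetilde V_j,\widetilde u_j)$ has the law of $(u_{j-1},V_j,u_j)$ under $\nu$, and*
$$\mathbb E\|\widetilde N_\ell\cdots\widetilde N_1\|_F^2\ge m-9C_0\ell B/m.$$

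*Proof.* **Subspaces visible to a window.** The product $N_{j+q-1}\cdots N_j=R_{j+q}J^qR_j^\top$ is a partial isometry with initial space $S_j=R_j\mathcal B_0$. The matrix $N_j$ maps $S_j$ isometrically onto $G_j=R_{j+1}\mathcal B_1$. Both $S_j$ and $G_j$ are therefore functions of $V_j$.

For $j<n$, let $O_j=(N_{j+1},\dots,N_{j+q-1})$ be the overlap of windows $j$ and $j+1$. Its product has initial space $E_j=R_{j+1}(\mathcal B_0\oplus\mathcal B_1)$, so $E_j$ is a function of $O_j$. If $q=1$, the overlap is empty and $E_j$ is the whole space. In the original sequence, $G_j$ and $S_{j+1}$ are orthogonal complements in $E_j$. We will make them nearly equal.

**The overlap does not reveal $G_j$.** For $U\in SO(2m)$, let $U^{(i)}$ act as $U$ on $\mathcal B_i\oplus\mathcal B_{i+1}$ and as the identity elsewhere. Replace $R_{j+1+i}$ by $R_{j+1+i}U^{(i)}$ for $0\le i\le q-1$. This preserves the law of the rotations. It leaves $O_j$ unchanged, because $U^{(i+1)}J=JU^{(i)}$ for $i\le q-2$, and it rotates $G_j$ within $E_j$. Averaging over $U$ shows that under $\mu$, the conditional law of $G_j$ given $O_j$ is the uniform law $\sigma$ on the $m$-dimensional subspaces of $E_j$.

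**The label reveals little.** Let $\eta$ be the conditional law of $G_j$ given $(O_j,u_j)$ under $\nu$. By the chain rule and data processing,
$$\mathbb E\,\mathrm{KL}(\eta\|\sigma)\le\mathrm{KL}(\nu\|\mu)+I_\nu(G_j;u_j\mid O_j)\le3B\ln2.$$
The conditional law of $S_{j+1}$ is the image $\eta^\perp$ of $\eta$ under orthogonal complementation in $E_j$. Complementation is an isometry that preserves $\sigma$. The triangle inequality and (9) give
$$\mathbb E\,\mathsf W_2(\eta,\eta^\perp)^2\le4\,\mathbb E\,\mathsf W_2(\eta,\sigma)^2\le9C_0B/m. \tag{10}$$
Choose an optimal coupling of $\eta$ and $\eta^\perp$ measurably in $(O_j,u_j)$; see [22, Ch. 5].

**Construction.** Draw $(\widetilde u_0,\widetilde V_1,\widetilde u_1)$ from its law under $\nu$. Suppose that window $j$ and its labels have been drawn with the correct law. They determine $\widetilde O_j$, $\widetilde u_j$ and $\widetilde G_j$.

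Draw a subspace $S$ from the coupling chosen for $(\widetilde O_j,\widetilde u_j)$, conditionally on its first coordinate being $\widetilde G_j$. Then $(\widetilde O_j,\widetilde u_j,S)$ has the law of $(O_j,u_j,S_{j+1})$ under $\nu$. Next draw $(\widetilde N_{j+q},\widetilde u_{j+1})$ from its conditional law under $\nu$ given this triple.

Window $j+1$ and its labels now have the correct law, and $\widetilde S_{j+1}=S$ almost surely. By (10),
$$\mathbb E\|\Pi_{\widetilde G_j}-\Pi_{\widetilde S_{j+1}}\|_F^2\le9C_0B/m. \tag{11}$$

**The product.** We drop the tildes. The product over window $j$ is unchanged by multiplication on the right by $\Pi_{S_j}$. Insert these projectors into $N_\ell\cdots N_1$ in the order $j=1,\dots,n$. This gives
$$N_\ell\cdots N_1=(N_\ell\cdots N_n)Z_n,\qquad Z_1=\Pi_{S_1},\qquad Z_{j+1}=\Pi_{S_{j+1}}N_jZ_j.$$
The last window's product is isometric on $S_n$, so $\|N_\ell\cdots N_1\|_F=\|Z_n\|_F$.

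Each $N_jZ_j$ is a contraction with range in $G_j$, and it has the same Frobenius norm as $Z_j$. Hence
$$\|Z_j\|_F^2-\|Z_{j+1}\|_F^2=\|(I-\Pi_{S_{j+1}})N_jZ_j\|_F^2\le\|\Pi_{G_j}-\Pi_{S_{j+1}}\|_F^2.$$
Sum over $j<n$, and use $\|Z_1\|_F^2=m$ together with (11). ∎
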